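\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hq}{\widehat{q}}

\begin{document}

\title{\bf Asymptotically lossless node-private release of dense networks with categorical covariates in a generalized $\beta$-model}
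\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Node differential privacy hides the attributes and all the links of any one individual, and it is often thought to be too strong for accurate network analysis. We show that in a generalized $\beta$-model it can be achieved with no asymptotic loss of information. We consider dense networks with a categorical node attribute, bounded homophily parameters and independent random degree parameters. Within each category, the degree parameters have an unknown density that is bounded above and below on an unknown bounded interval. No smoothness is assumed. For any $\sigma>0$, if $\epsilon_n\ge n^{-1/8+\sigma}$ and $\log(1/\delta_n)\le n^{o(1)}$, we construct an $(\epsilon_n,\delta_n)$-node differentially private synthetic network on $n$ nodes whose total variation distance from the real network tends to zero, uniformly over the model. Every estimator, test and confidence set for population parameters then behaves asymptotically as it does on the real data. The exponent $1/8$ is sharp: if $\epsilon_n+\delta_n\le n^{-1/8-\sigma}$, the worst-case distance tends to one for every mechanism. The results concern information, and we make no claim about computing time.
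\end{abstract}

\section{Introduction}

A curator of sensitive network data would like to publish one sanitized network and let others analyze it with their usual methods. Differential privacy [\cite{DMNS}] gives a precise meaning to the word ``sanitized''. For networks it has two main forms. Edge privacy hides a single relationship. Node privacy hides everything recorded about one person, which is what a participant in a study would normally expect.

Private inference in models with degree heterogeneity has mostly been developed under edge privacy. \cite{KS} analyzed noisy degrees in the $\beta$-model, \cite{Chang} analyzed randomly flipped edges, and \cite{MN} obtained minimax rates. \cite{Yan} treated the generalized $\beta$-model of \cite{Graham}, in which covariates produce homophily. That paper adds Laplace noise to the sufficient statistics and gives conditions under which the estimators keep their non-private asymptotic variances. It leaves the covariates unprotected, and it sets node privacy aside on the ground that good utility may be out of reach.

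Node-private methods are available for particular targets. These include subgraph counts [\cite{KNRS}], graphons [\cite{BCSZ}], the edge density [\cite{SU,CDHS}] and communities [\cite{KZ}]. General tools are given by \cite{AA}, and \cite{Hod} review private synthetic networks and apply them to epidemics. Accuracy for one target, however, says little about an analysis that the curator did not foresee.

This paper asks whether a single node-private release can preserve \emph{all} the information that a network carries about its population. We study the generalized $\beta$-model with a categorical attribute and bounded parameters, so that the network is dense. The individuals are sampled independently. Within each category their degree parameters have a density that is bounded above and below on an interval, and is otherwise arbitrary. Our contributions in this model are as follows.

First, we construct an $(\epsilon_n,\delta_n)$-node differentially private synthetic network, with attributes and with $n$ nodes, whose distribution is within $o(1)$ of the true distribution in total variation. This holds whenever $\epsilon_n\ge n^{-1/8+\sigma}$ for some $\sigma>0$ and $\log(1/\delta_n)\le n^{o(1)}$. In particular it holds for any fixed $\epsilon$ and any polynomially small $\delta_n$. Even a person who knows the true parameters cannot then tell the synthetic network from a real one.

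Second, we prove that the exponent cannot be improved. If $\epsilon_n+\delta_n\le n^{-1/8-\sigma}$, then for every mechanism there are parameters at which its output can be told from a real network with error probabilities tending to zero.

The closest earlier work on this notion of utility concerns independent observations. \cite{AC} showed that sampling from a fitted model does not reproduce the joint distribution of a sample, and studied synthetic data that match an efficient estimator in fixed dimension. \cite{RSSS} and \cite{CN} studied how many records are needed to generate a given number of private samples. Our parameter is infinite dimensional, the output is as large as the input, and one individual affects the data of all the others. As far as we know, no lossless node-private release has been given for a model with degree heterogeneity.

Several of our tools are borrowed. The density approximation is a version of the formula of \cite{BN} in dimension of order $n$, proved by the Fourier method of \cite{MW} and \cite{BH}. The privacy test is the propose-test-release method of \cite{DL}. We use log-spline families as in \cite{BS}, two-stage sample splitting as in \cite{Nus}, and the smoothing property of discrete Gaussian distributions [\cite{MR}]. The lower bound compares Bayes risks, an idea used for sample amplification by \cite{Axelrod}.

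Section 2 describes the model and node privacy. Section 3 gives the mechanism, and Section 4 states its asymptotic properties and the lower bound. Section 5 contains a discussion. All proofs are in Section 6.

\section{Model and differential privacy}

\subsection{Generalized $\beta$-model}

Fix an integer $K\ge1$. A network $G=(x,A)$ consists of attributes $x_1,\dots,x_n\in\{1,\dots,K\}$ and the adjacency matrix $A=(a_{ij})$ of a simple undirected graph. The pairs $(x_i,\beta_i)$ are independent with density $f$ on $\{1,\dots,K\}\times\R$, and the $\beta_i$ are not observed. Given these pairs, the edges are independent with
\begin{equation}\label{model}
\P(a_{ij}=1\mid x,\beta)=\mu(\beta_i+\beta_j+\gamma_{x_ix_j}),\qquad \mu(t)=\frac{e^t}{1+e^t}.
\end{equation}
Here $\gamma_{ab}=\gamma_{ba}$ and $\gamma_{aa}=0$. The model of \cite{Yan} has this form whenever its edge covariate is a symmetric function of $(x_i,x_j)$, because the diagonal terms can be absorbed into $\beta_i$ and $\beta_j$.

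Fix a known constant $B\ge2K$. The parameter space $\mathcal P$ consists of all $(f,\gamma)$ such that $|\gamma_{ab}|\le B$ and, for each $a$, there is an interval $I_a\subset[-B,B]$ of length at least $1/B$ with
\[
1/B\le f(a,\cdot)\le B\ \text{ on } I_a,\qquad f(a,\cdot)=0\ \text{ outside } I_a .
\]
The intervals are unknown. We write $P_{f,\gamma}$ for the distribution of $G$.

Let $N=n+K(K-1)/2$ and $\theta=(\beta,\gamma)\in\R^N$, with the coordinates of $\gamma$ indexed by pairs $a<b$. For a pair of nodes $e=\{i,j\}$, let $t_e\in\{0,1\}^N$ have ones at $i$, at $j$ and, if $x_i\ne x_j$, at $\{x_i,x_j\}$. For any $y\in\R^N$ write $y_e=t_e^\top y$. Given $(x,\beta)$, model \eqref{model} is an exponential family with statistic, cumulant function and information matrix
\[
T=\sum_e a_et_e,\qquad \psi(\theta)=\sum_e\log(1+e^{\theta_e}),\qquad J(\theta)=\sum_e\mu'(\theta_e)t_et_e^\top .
\]
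The vector $T$ lists the degrees $d_i$ and the numbers of edges between categories. It lies in the lattice
\[
\Lambda=\Big\{t\in\Z^N:\ \sum_{i:x_i=a}t_i+\sum_{b\ne a}t_{ab}\text{ is even for every }a\Big\},
\]
which has index $2^K$ when every category occurs. Let $\Omega=\diag(\Omega_l)$, where $\Omega_l=n$ for node coordinates and $\Omega_l=n^2$ for the others.

\subsection{Differential privacy}

Two networks on $n$ nodes are \emph{neighbors} if they differ only in the attribute and the edges of one node. The node distance is the corresponding path distance.

\begin{definition}
A randomized mechanism $M$ is $(\epsilon,\delta)$-node differentially private if $\P(M(G)\in E)\le e^\epsilon\,\P(M(G')\in E)+\delta$ for all neighbors $G,G'$ and all events $E$.
\end{definition}

This requirement applies to all networks, whether or not they follow the model. Write $P_{f,\gamma}M$ for the distribution of $M(G)$, and define
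\[
\mathcal L_n(\epsilon,\delta)=\inf_M\ \sup_{(f,\gamma)\in\mathcal P}\TV(P_{f,\gamma}M,\ P_{f,\gamma}).
\]
The infimum is over $(\epsilon,\delta)$-node differentially private mechanisms that output a network on $n$ nodes. Privacy is preserved by post-processing. Hence $\mathcal L_n$ is also the smallest Le Cam deficiency, relative to the original data, of a private release of any form.

\section{Releasing network statistics and synthesis}

Fix $0<\sigma\le1/100$ and put
\[
\eta=\sigma^2/100,\quad R=\lceil10/\eta\rceil,\quad h=n^{-1/2-\eta},\quad \tau=n^{1/8-\sigma+3\eta},\quad s=\log n,\quad L=s^2 .
\]
We write $\|\cdot\|$ for the Euclidean norm.

\subsection{Releasing}\label{sec:release}

We first fit the model. Draw $\omega\sim N(0,I_N)$, let $\varpi(t)=(|t|-B-1)_+^3$, and let $\hth=(\hb,\hg)$ minimize
\begin{equation}\label{fit}
\psi(\theta)-\theta^\top(T+s\omega)+\sum_l\Omega_l\varpi(\theta_l).
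\end{equation}
Let $H$ be the Hessian of \eqref{fit} at $\hth$. In degenerate cases we take the minimizer of least norm and read $H^{-1}$ as a pseudo-inverse. Put $W=(x,\hth)$.

Next we form smooth histograms of the fitted values. Let $\phi$ be the cardinal B-spline of degree $R$, supported on $[0,R+1]$. For $b=(a,l)$ put $\phi_b(a',u)=1\{a'=a\}\phi(u/h-l)$, and keep the $O(1/h)$ splines whose support meets $[-B-3,B+3]$. Split the node labels into two fixed halves $\mathcal N_1,\mathcal N_2$, and define
\[
S(W)=(S^1,S^2,n^{3/2}\hg),\qquad S^\nu_b=\sum_{i\in\mathcal N_\nu}\phi_b(x_i,\hb_i).
\]

A node with unusual edges can move all the fitted values, so we limit its influence. Let $\rho_j$ be the vector $\sum_{e\ni j}\{a_e-\mu(\hth_e)\}t_e$ with its $j$th coordinate set to zero. Let $\nabla S$ be the Jacobian of $S$ with respect to $\hth$, and let $\clip$ denote projection onto the centered ball of radius $n^{2\eta}$. Define
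\[
g_j=\nabla S\,H^{-1}\rho_j,\qquad S^*(G)=S(W)-\sum_{j=1}^n\{g_j-\clip(g_j)\}.
\]

Finally, with $\omega$ fixed, call a network \emph{unstable} if $S^*$ changes by more than $3n^{2\eta}$ in norm between it and one of its neighbors. Add Laplace noise of scale $2n^{1/8-\sigma}$ to the node distance from $G$ to the unstable networks. If the result is at most $n^{1/5}/2$, stop. Otherwise release
\begin{equation}\label{release}
\widetilde S=(\widetilde S^1,\widetilde S^2,n^{3/2}\hg')=S^*(G)+N(0,\tau^2I).
\end{equation}

\subsection{Synthesis}\label{sec:synthesis}

For $(f,\gamma)\in\mathcal P$ define
\begin{align}
\bar v(a,\beta)&=\sum_{a'}\int\mu'(\beta+\beta'+\gamma_{aa'})f(a',\beta')\,d\beta',\notag\\
q(a,u)&=\int f(a,\beta)\sqrt{\frac{n\bar v(a,\beta)}{2\pi}}\exp\Big\{-\frac{n\bar v(a,\beta)(u-\beta)^2}{2}\Big\}d\beta .\label{q}
\end{align}
The density $q$ approximates that of $(x_i,\hb_i)$. Let $\mathcal Q$ be a countable $L^1$-dense subset of these densities, and write $q(\phi_b)$ for the mean of $\phi_b$ under $q$.

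The following procedure generates half $\nu$ of a synthetic sample. It uses a pilot vector $S^\circ$ of possibly noisy spline sums of $m^\circ$ points.
\begin{enumerate}
\item Choose the first $\hq\in\mathcal Q$ such that $|m^\circ\hq(\phi_b)-S_b^\circ|\le L\{(m^\circ\hq(\phi_b))^{1/2}+\tau\}$ for all $b$.
\item For each $a$, call the smallest interval containing $\{u:\hq(a,u)\ge n^{-1/4-\sigma}\}$ the \emph{bulk}. Let $\cB$ index the splines whose support meets the bulk. Form $\cB^+$ by adding $\lceil n^{2\eta}\rceil$ splines on both sides, for each $a$.
\item Subtract a common constant from the $\widetilde S_b^\nu$, $b\in\cB^+$, so that they sum to $|\mathcal N_\nu|$.
\item Draw $(x_i',\hb_i')$, $i\in\mathcal N_\nu$, from the distribution of an independent sample from $\hq$, conditioned on its spline sums with $b\in\cB$ taking these adjusted values.
\end{enumerate}
We generate the first half with pilot $\widetilde S^2$. We then generate the second half, using as pilot the spline sums of the first \emph{synthetic} half. This gives $W'=(x',\hth')$ with $\hth'=(\hb',\hg')$.

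A network $\mathcal R(W')$ is obtained as follows, with $\psi$ and $\Lambda$ computed from $x'$. Draw $T'\in\Lambda$ with probability proportional to $\exp\{-\|T'-\nabla\psi(\hth')\|^2/(2s^2)\}$. Then draw a network uniformly among those with attributes $x'$ and statistic $T'$. If the release stops or any step is impossible, a fixed value is returned. We denote the whole mechanism by $M_n$.

\section{Asymptotic properties}

\subsection{Lossless release}

\begin{theorem}\label{thm:upper}
Fix $K$, $B\ge2K$ and $0<\sigma\le1/100$. Suppose that $\epsilon_n\ge n^{-1/8+\sigma}$ and $\log(1/\delta_n)\le n^{o(1)}$. Then $M_n$ is $(\epsilon_n,\delta_n)$-node differentially private for all large $n$, and
\[
\sup_{(f,\gamma)\in\mathcal P}\TV(P_{f,\gamma}M_n,\ P_{f,\gamma})\to0 .
\]
In particular, $\mathcal L_n(\epsilon_n,\delta_n)\to0$.
\end{theorem}

A larger $\sigma$ only strengthens the assumption on $\epsilon_n$, so the bound $\sigma\le1/100$ is no restriction. The next statement is immediate from the definition of total variation.

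\begin{corollary}
Under the conditions of Theorem \ref{thm:upper}, consider any sequence of statistical procedures and any losses with values in $[0,1]$ that depend on the decision and on $(f,\gamma)$. The risks on $M_n(G)$ and on $G$ differ by $o(1)$, uniformly over $\mathcal P$, the procedures and the losses.
\end{corollary}

For example, a bias-corrected estimator of homophily has the same limiting distribution on the synthetic network as on the real one. Its confidence intervals need no adjustment for privacy. The same is true of degree distributions, subgraph counts and tests of fit.

\subsection{The threshold}

\begin{theorem}\label{thm:lower}
Fix $K$, $B\ge2K$ and $\sigma>0$. If $\epsilon_n+\delta_n\le n^{-1/8-\sigma}$, then $\mathcal L_n(\epsilon_n,\delta_n)\to1$.
\end{theorem}

\begin{remark}
The exponent has a simple heuristic explanation. The network reveals each $\beta_i$ to precision $n^{-1/2}$. However rough $f$ is, the information about it therefore lies in about $n^{1/2}$ local counts, each with variance about $n^{1/2}$. Privacy adds variance $\epsilon^{-2}$ to each count. A common relative change in $k$ variances is invisible when it is much smaller than $k^{-1/2}$. This gives $\epsilon^{-2}n^{-1/2}\ll n^{-1/4}$, that is, $\epsilon\gg n^{-1/8}$.
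\end{remark}

\begin{remark}
Some assumption excluding rare individuals is necessary. Let $\epsilon$ be fixed and $\delta_n\to0$, and allow one category to have probability either $0$ or $1/n$. The two networks can be coupled to differ in $O_p(1)$ nodes. In the first case a lossless mechanism omits this category with probability tending to one, so by privacy it also does so in the second. But in the second case the real network contains the category with probability tending to $1-e^{-1}$.
\end{remark}

\subsection{Comparison with an independent sample}

The proof of Theorem \ref{thm:upper} rests on three propositions. They hold along any sequence of parameters in $\mathcal P$, which gives the uniformity in the theorem.

Define $\zeta_i=n^{1/2}(\hb_i-\beta_i)$, $\zeta_0=n(\hg-\gamma)$, $Z_i=(x_i,\beta_i,\zeta_i)$ and $Z=(Z_1,\dots,Z_n,\zeta_0)$. Then $W$ is a function of $Z$. Let $\bar P$ be the true distribution of $Z$. Let $\bar Q$ be the distribution under which $(x,\beta)$ is as before and, given $(x,\beta)$, the variables
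\[
\zeta_i\sim N(0,1/\bar v(x_i,\beta_i)),\qquad \zeta_0\sim N(0,I)
\]
are independent. Under $\bar Q$ the pairs $(x_i,\hb_i)$ are an independent sample from $q$.

We do not need $\bar P$ and $\bar Q$ to be close in total variation. It is enough that their likelihood ratio depends only on quantities that the synthesis preserves. Call a sequence of couplings $(Z,Z')$ \emph{stable} if $Z\sim\bar Q$, the distribution of $Z'$ is within $o(1)$ of $\bar Q$ in total variation, $\zeta_0-\zeta_0'=o_p(1)$, and
\begin{equation}\label{stable}
n^{-1/2}\sum_{i=1}^n\{g(Z_i)-g(Z_i')\}=o_p(1)
\end{equation}
for every bounded uniformly continuous function $g$.

\begin{proposition}\label{prop:compare}
Let $\ell_n$ be the density of the absolutely continuous part of $\bar P$ with respect to $\bar Q$.

(i) $\bar P$ is contiguous with respect to $\bar Q$.

(ii) Under $\bar P$, the distribution of $\mathcal R(W)$ is within $o(1)$ of $P_{f,\gamma}$ in total variation.

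(iii) For every stable coupling, $\ell_n(Z)-\ell_n(Z')=o_p(1)$.
\end{proposition}

\begin{proposition}\label{prop:private}
For large $n$, the release in Section \ref{sec:release} is $(n^{-1/8+\sigma},\exp(-n^\eta))$-node differentially private. Under the model, with probability tending to one, it does not stop and $S^*(G)=S(W)$.
\end{proposition}

Let $\mathcal K$ be the Markov kernel that adds $N(0,\tau^2I)$ to $S(W)$ and then generates $W'$ as in Section \ref{sec:synthesis}.

\begin{proposition}\label{prop:iid}
There is a stable coupling under which the conditional distribution of $W'$ given $Z$ is $\mathcal K(W,\cdot)$.
\end{proposition}

\section{Summary and discussion}

For dense networks from the random-effects model $\mathcal P$, we have shown that approximate node privacy costs no information when $\epsilon_n$ is polynomially larger than $n^{-1/8}$ and $\delta_n$ is not too small. A lossless release is impossible when both are polynomially smaller than $n^{-1/8}$. The protection covers attributes as well as edges.

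Our setting is narrower than that of \cite{Yan} in three ways. The covariates are categorical, the parameters are bounded, and the degree parameters are random. The information that is preserved concerns the population parameters $(f,\gamma)$. The value $\beta_i$ of a named person is hidden, as node privacy requires. The utility guarantee also relies on the model, although the privacy guarantee does not.

We have not treated sparse networks, the window $\epsilon_n=n^{-1/8+o(1)}$, or the upper bound with $\delta=0$. The distance to instability and the conditional sampling steps are well defined, but we have not given efficient algorithms for them.

\section{Appendix}

\subsection{Preliminaries}

Constants $c,C$ depend only on $K,B,\sigma$. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every $a$, and ``w.h.p.'' means with probability tending to one. We call $x$ \emph{balanced} if every category has at least $n/(4B^2)$ nodes. Under the model, w.h.p.\ every category has at least twice this number. We write $\|\cdot\|_{\HS}$ for the Frobenius norm and $|y|_*=\max_l|y_l|/\Omega_l$.

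We use the Gaussian Poincar\'e and concentration inequalities, and the following standard facts.

\medskip\noindent
(F1) Let $2\Z^k\subset\mathbb L\subset\Z^k$ be a lattice with $k\le2n$, and let $0\prec H\preceq Cs^{-2}I$. Uniformly in $y$, the sum $\sum_{t\in\mathbb L}e^{-(t-y)^\top H(t-y)/2}$ equals the corresponding integral divided by the index of $\mathbb L$, with negligible relative error. Indeed, Poisson summation bounds this error by the sum of $\exp(-2\pi^2z^\top H^{-1}z)$ over nonzero $z\in\frac12\Z^k$. Let $N_{\Z}(V)$ be the distribution on $\Z$ with weights $e^{-t^2/(2V)}$. It follows that $N_\Z(V)*N_\Z(V')$ is negligibly far from $N_\Z(V+V')$ when $V,V'\ge s^2$.

\medskip\noindent
(F2) For $\Sigma\succ0$ and $\Sigma'\succeq0$, Pinsker's inequality gives
\[
\TV\{N(0,\Sigma),N(0,\Sigma+\Sigma')\}\le\|\Sigma'^{1/2}\Sigma^{-1}\Sigma'^{1/2}\|_{\HS}.
\]

\noindent
(F3) On each cell $[lh,(l+1)h)$, exactly $R+1$ splines are not identically zero. They sum to one and form a basis of the polynomials of degree at most $R$. There are linear functionals $c_b$, with $|c_b(g)|$ at most $C$ times the supremum of $|g|$ on the support of $\phi_b$, such that $g\mapsto\sum_bc_b(g)\phi_b$ reproduces these polynomials [\cite{deBoor}].

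\medskip
The first lemma is a version of the diagonal approximation used in \cite{Yan}.

\begin{lemma}\label{lem:matrix}
Let $x$ be balanced and $H=\sum_ew_et_et_e^\top+\diag(p_l)$, where $c\le w_e\le C$ and $0\le p_l\le C\Omega_l$. Let $\Delta$ be the diagonal part of $H$ and $\Gamma=\Delta^{-1/2}H\Delta^{-1/2}-I$. Then $c\Omega\preceq H\preceq C\Omega$ and $\|\Gamma\|_{\HS}\le C$. All entries of $H^{-1}-\Delta^{-1}$ are $O(n^{-2})$. In particular, $\|H^{-1}y\|_\infty\le C|y|_*$.
\end{lemma}

\begin{proof}
Pairs within categories give $\sum_ey_e^2\ge cn\sum_iy_i^2$. Pairs between categories $a$ and $b$ then give $n^2y_{ab}^2\le C\sum_ey_e^2$. This proves the lower bound on $H$, and the upper bound is clear.

The entries of $\Gamma$ are $O(n^{-1})$ between nodes, $O(n^{-1/2})$ between a node and a coordinate of $\gamma$, and zero otherwise. So its node rows have norm $O(n^{-1/2})$ and its other rows have norm $O(1)$. Now use
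$(I+\Gamma)^{-1}=I-\Gamma+\Gamma(I+\Gamma)^{-1}\Gamma$
and multiply by $\Delta^{-1/2}$ on both sides.
\end{proof}

The same proof applies when a few nodes of a balanced $x$ are changed or removed. W.h.p.\ $\|s\omega\|_\infty\le L$. On this event, the first-order conditions for \eqref{fit} give $|\varpi'(\hth_l)|\le2$, and hence $\|\hth\|_\infty\le B+2$ for every network.

\begin{lemma}\label{lem:expand}
Condition on balanced $x$ and on $\beta$, and put $\lambda=\hth-\theta$. W.h.p.,
\begin{equation}\label{expand}
\max_i\Big|\lambda_i-\frac{d_i-\E d_i}{J_{ii}(\theta)}\Big|\le\frac{CL}{n},\qquad
\big|\|\lambda\|^2-\tr J(\hth)^{-1}\big|\le n^{-1/4},
\end{equation}
and $\lambda$ lies in the symmetric convex set
\[
\mathcal E=\Big\{\lambda:\ \|\lambda\|_\infty\le Ln^{-1/2},\ \sum_e\lambda_e^4\le C\Big\}.
\]
The same holds when $\omega$ is replaced by zero.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, w.h.p.\ $|T_l-\E T_l|\le s\Omega_l^{1/2}$ for all $l$. Apply Lemma \ref{lem:matrix} to the Hessian of \eqref{fit} averaged between $\theta$ and $\hth$. This gives $\|\lambda\|_\infty\le Csn^{-1/2}$, so the penalty vanishes near $\hth$. A second-order expansion then gives $\lambda=J(\theta)^{-1}(T-\E T)+O(L/n)$ in each coordinate.

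By Hoeffding's inequality again, the $O(n^{-2})$ entries of $J^{-1}$ contribute $O(s/n)$. This proves the first bound and $\|\hg-\gamma\|\le CL/n$. By the Efron--Stein inequality, both $\sum_i(d_i-\E d_i)^2/J_{ii}^2$ and $n^{-3}\sum_i(d_i-\E d_i)^4$ have variance $O(1/n)$. Their means are $\sum_iJ_{ii}^{-1}$ and $O(1)$. Since $\tr J(\hth)^{-1}=\sum_iJ_{ii}(\theta)^{-1}+O(sn^{-1/2})$, the other claims follow.
\end{proof}

\subsection{The density of the fitted parameters}

For $y\sim N(0,J(\theta)^{-1})$ define
\[
R_3=\frac16\sum_e\mu''(\theta_e)y_e^3,\qquad R_4=\frac1{24}\sum_e\mu'''(\theta_e)y_e^4,\qquad \kappa(x,\theta)=e^{\E R_4}\,\E\cos R_3 .
\]
For balanced $x$ and bounded $\theta$, we have $\E y_e^2=O(1/n)$, so $\kappa$ is bounded. For $r>0$ let $p^r_\theta$ be the density of $T+r\omega$ given $(x,\theta)$. On $\Lambda$ put $p^0_\theta(t)=2^{-K}\P_\theta(T=t)$.

\begin{lemma}\label{lem:saddle}
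Let $x$ be balanced, $\|\theta\|_\infty\le B$, $\|\lambda\|_\infty\le Ln^{-1/2}$ and $r\in\{0,s,\sqrt2s\}$. Put $t=\nabla\psi(\theta+\lambda)$, and assume $t\in\Lambda$ if $r=0$. Put $J=J(\theta+\lambda)$ and $\mathsf D=\psi(\theta)-\psi(\theta+\lambda)+\lambda^\top t$. Then, uniformly,
\[
p^r_\theta(t)=\frac{\kappa(x,\theta+\lambda)+o(1)}{(2\pi)^{N/2}(\det J)^{1/2}}\exp\Big\{-\mathsf D+\frac{r^2}2\big(\|\lambda\|^2-\tr J^{-1}\big)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic function of $T-t$ under $\theta+\lambda$. Exponential tilting and Fourier inversion give
\begin{equation}\label{fourier}
p_\theta^r(t)=e^{-\mathsf D+r^2\|\lambda\|^2/2}(2\pi)^{-N}\int\chi(y)e^{-r^2\|y\|^2/2+\mathrm ir^2\lambda^\top y}\,dy .
\end{equation}
The integral is over $\R^N$ if $r>0$, and over the torus $\mathbb T=\R^N/2\pi\Lambda^*$ if $r=0$. Here $\Lambda^*$ is the dual lattice. The group $2\pi\Lambda^*$ is generated by $2\pi\Z^N$ and the $K$ vectors that equal $\pi$ at the nodes of one category $a$ and at the pairs $\{a,b\}$, and vanish elsewhere. With $v_e=\mu'(\theta_e+\lambda_e)$,
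\[
|\chi(y)|\le w(y):=\exp\Big\{-\sum_ev_e(1-\cos y_e)\Big\},
\]
and $w$ is a function on $\mathbb T$. Let $\mathbb B=\{\|y\|_\infty\le Ln^{-1/2}\}$ and $\mathcal Z=(2\pi)^{N/2}(\det J)^{-1/2}$.

\emph{The integral over $\mathbb B$.} On $\mathbb B$ we have $\sum_e|y_e|^5=o(1)$, so
\[
\chi(y)=\exp\{-y^\top Jy/2-\mathrm iR_3+R_4+o(1)\},\qquad w(y)\le\exp\Big\{-y^\top Jy/2+\sum_ey_e^4\Big\}.
\]
Under $N(0,J^{-1})$ the set $\mathbb B$ has probability $1-o(1)$. The functions $R_4$, $\sum_ey_e^4$, $r^2\|y\|^2$ and $r^2\lambda^\top y$ have variances $o(1)$. On $\mathbb B$ they are $O(L^3n^{-1/2})$-Lipschitz for the norm $(y^\top\Omega y)^{1/2}$. By Gaussian concentration for their Lipschitz extensions, they may be replaced by their means in the exponent. Thus $\mathbb B$ contributes
\[
\mathcal Ze^{-r^2\tr J^{-1}/2}\{\kappa(x,\theta+\lambda)+o(1)\}
\]
to the integral in \eqref{fourier}, and
\begin{equation}\label{boxw}
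\int_{\mathbb B}w(y)e^{-r^2\|y\|^2/2}dy\le C\mathcal Ze^{-r^2\tr J^{-1}/2}.
\end{equation}

\emph{The rest of the torus.} Let $y$ have density proportional to $w$ on $(\R/2\pi\Z)^N$, and let $|\cdot|$ denote distance to $2\pi\Z$. A cube of side $1/n$ shows that $\int w\ge e^{-Cns}$. Hence $\sum_e|y_e|^2\le Cns$ with probability at least $1-e^{-n}$.

On this event each category $a$ has a node $j$ with $\sum_{i\ne j,\,x_i=a}|y_i+y_j|^2\le Cs$. Averaging the identity $2y_j=(y_i+y_j)+(y_l+y_j)-(y_i+y_l)$ over $i,l$ in the category gives $|2y_j|^2\le Cs/n$. After a translation in $2\pi\Lambda^*$ we therefore have $\sum_i|y_i|^2\le Cs$. Pairs between categories then give $|y_{ab}|^2\le Cs/n$.

Suppose the coordinates other than $y_i$ satisfy these bounds. The conditional density of $y_i$ is proportional to $\exp\{\operatorname{Re}(ze^{\mathrm iy_i})\}$, where $z=J_{ii}+O((ns)^{1/2})$. So $|y_i|>Ln^{-1/2}$ has conditional probability at most $e^{-cL^2}$. A union bound and \eqref{boxw} with $r=0$ give $\int_{\mathbb T\setminus\mathbb B}w\le Ce^{-cL^2}\mathcal Z$. This proves the case $r=0$.

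For $r>0$, the sum of $e^{-r^2\|y+z\|^2/2}$ over $z\in2\pi\Lambda^*$ is bounded. When $y\in\mathbb B$, the terms with $z\neq0$ add up to $o(1)e^{-r^2\|y\|^2/2}$. Since $r^2\tr J^{-1}=O(L)$, the last bound and \eqref{boxw} show that $\R^N\setminus\mathbb B$ contributes $o(\mathcal Ze^{-r^2\tr J^{-1}/2})$.
\end{proof}

Write $\Gamma(x,\theta)$ for the matrix $\Gamma$ of Lemma \ref{lem:matrix} with $H=J(\theta)$.

\begin{lemma}\label{lem:cont}
Let $x,x'$ be balanced and $\theta,\theta'$ be bounded. Suppose that, after relabeling the nodes,
\[
\frac1n\sum_i\big(1\{x_i\ne x_i'\}+|\beta_i-\beta_i'|\big)+\|\gamma-\gamma'\|\to0 .
\]
Then $\kappa$ and $\log\det(I+\Gamma)$ are bounded, and their values at $(x,\theta)$ and $(x',\theta')$ differ by $o(1)$.
\end{lemma}

\begin{proof}
The rescaled entries $n\Gamma_{ij}$ and $n^{1/2}\Gamma_{i,ab}$ are bounded and change by $o(1)$ on average. So $\|\Gamma-\Gamma'\|_{\HS}\to0$. Both matrices have trace zero. Along the segment $\Gamma_u$ joining them, the derivative of the log determinant is therefore $\tr[\{(I+\Gamma_u)^{-1}-I\}(\Gamma'-\Gamma)]=o(1)$. Comparison with the zero matrix gives boundedness in the same way.

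Write $y=\Delta^{-1/2}(I+\Gamma)^{-1/2}\xi$ with $\xi$ standard normal, and define $y'$ from the same $\xi$. The Gaussian variables $n^{1/2}y_e$ have bounded variances, and the average over $e$ of $n\E(y_e-y'_e)^2$ tends to zero. Hence $\E R_4-\E R_4'\to0$.

Next, $\nabla_\xi R_3=(I+\Gamma)^{-1/2}\Delta^{-1/2}\nabla_yR_3$. The entry of $\Delta^{-1/2}\nabla_yR_3$ at node $i$ is $n^{-1/2}$ times an average over $e\ni i$ of bounded multiples of $ny_e^2$. Each remaining entry is an average of such terms over all $e$. The multipliers change by $o(1)$ on average, so $\E\|\nabla_\xi R_3-\nabla_\xi R_3'\|^2\to0$. Both $R_3$ and $R_3'$ have mean zero, and the Poincar\'e inequality gives $\E(R_3-R_3')^2\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

Given $(x,\beta)$ with $x$ balanced, the density of $\hth$ on $\{\|\hth\|_\infty<B+1\}$ is
\begin{equation}\label{density}
\det J(\hth)\;p_\theta^s(\nabla\psi(\hth)).
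\end{equation}

(i) Consider $\lambda\in\mathcal E$ satisfying the second bound in \eqref{expand}. By Lemmas \ref{lem:saddle} and \ref{lem:cont}, the ratio of \eqref{density} to the $N(\theta,J(\theta)^{-1})$ density is $\{\kappa(x,\theta)+o(1)\}e^{F(\lambda)}$, where
\[
F(\lambda)=\frac12\sum_l\log\frac{J_{ll}(\theta+\lambda)}{J_{ll}(\theta)}-\mathsf D+\frac12\lambda^\top J(\theta)\lambda .
\]
Taylor's formula gives
\begin{equation}\label{bregman}
\mathsf D=\sum_e\Big\{\frac12\mu'(\theta_e)\lambda_e^2+\frac13\mu''(\theta_e)\lambda_e^3+\frac18\mu'''(\theta_e)\lambda_e^4\Big\}+o(1).
\end{equation}
On $\mathcal E$ we have $\sum_e\lambda_e^2=O(n)$. So, up to a bounded term, $F$ is a linear form with coefficients $O(\Omega_l/n)$ minus the cubic part of \eqref{bregman}. Both parts are odd. Both are $O(1)$-Lipschitz on $\mathcal E$ for the norm $(\lambda^\top\Omega\lambda)^{1/2}$; for the cubic part, the squared dual norm of the gradient is at most $C\sum_e\lambda_e^4$.

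Their sum has an odd Lipschitz extension to $\R^N$. By Gaussian concentration, $e^{2F}1_{\mathcal E}$ has bounded Gaussian mean. Together with Lemma \ref{lem:expand}, this shows that the distribution of $\hth$ is contiguous with respect to $N(\theta,J(\theta)^{-1})$. The region considered has probability $1-o(1)$, so we also obtain
\begin{equation}\label{kappa}
\kappa(x,\theta)\ge c .
\end{equation}

Put $\bar v_i=\bar v(x_i,\beta_i)$. Under $\bar Q$, the conditional precision matrix $\bar J$ of $\hth$ is diagonal with entries $n\bar v_i$ and $n^2$. The matrix $\bar J^{-1/2}J(\theta)\bar J^{-1/2}$ has eigenvalues in $[c,C]$. Its Frobenius distance from $I$ is $O_p(1)$, because $\E\{J_{ii}(\theta)/(n\bar v_i)-1\}^2=O(1/n)$. The Kullback--Leibler divergence between the two Gaussian distributions is thus $O_p(1)$, which proves (i).

(ii) W.h.p.\ $\nabla\psi(\hth)=T+s\omega$. By (F1), rounding $T+s\omega$ as in $\mathcal R$ gives the point $t\in\Lambda$ with probability $2^K\{1+o(1)\}p_\theta^{\sqrt2s}(t)$. By Lemma \ref{lem:expand} with $\omega=0$, Lemmas \ref{lem:saddle} and \ref{lem:cont}, and \eqref{kappa}, the ratio $p^{\sqrt2s}_\theta(T)/p^0_\theta(T)$ tends to one in probability. So the rounded statistic and $T$ are within $o(1)$ in total variation. Given $(x,\beta,T)$, the real network is uniform among those with attributes $x$ and statistic $T$. This proves (ii).

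(iii) Passing to a subsequence, we may assume that $\gamma$ converges and that $f$ converges weakly. Then $\bar v$ converges uniformly. Under $\bar Q$, the distribution of $Z_1$ converges weakly and has bounded moments of every order. Also $s^2\{\|\lambda\|^2-\tr J(\hth)^{-1}\}=o_p(1)$ under $\bar Q$, since both terms equal $n^{-1}\sum_i\bar v_i^{-1}+O_p(Ln^{-1/2})$. Hence \eqref{density} and Lemma \ref{lem:saddle} give
\[
\ell_n=\{\kappa(x,\hth)+o_p(1)\}\,\det\{I+\Gamma(x,\hth)\}^{1/2}\prod_{a<b}\Big\{\frac{J_{ab,ab}(\hth)}{n^2}\Big\}^{1/2}e^{\Xi},
\]
where
\[
\Xi=\frac12\sum_i\log\frac{J_{ii}(\hth)}{n\bar v_i}+\frac12\sum_i\bar v_i\zeta_i^2+\frac12\|\zeta_0\|^2-\mathsf D .
\]
In a stable coupling, the empirical distributions of $(x_i,\hb_i)$ and of $(x'_i,\hb_i')$ have the same limit. By Lemma \ref{lem:cont}, the factor in front of $e^\Xi$ changes by $o_p(1)$. It remains to show that $\Xi$ is tight and changes by $o_p(1)$.

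For $d\in\{0,1,2\}$, say that a statistic has \emph{type $d$} if it has the form
\[
n^{d/2-m}\sum k(Z_{i_1},\dots,Z_{i_m}).
\]
Here the sum is over distinct indices, $m\le3$, and the Hoeffding components of $k$ of order less than $d$ vanish. The kernel $k$ is continuous, has a fixed polynomial envelope, and converges locally uniformly as $n\to\infty$.

A statistic of type $d$ is tight, and it equals its component of order $d$ up to $o_p(1)$. Approximate $k$ in $L^2$ by a fixed finite sum of products of bounded uniformly continuous functions. The component of order $d$ changes in $L^2$ by at most a constant times the approximation error. For the approximating kernel, this component is, up to $o_p(1)$, a polynomial with bounded nonrandom coefficients in finitely many statistics $n^{-1/2}\sum_i\{g(Z_i)-\E g(Z_1)\}$. By \eqref{stable}, a statistic of type $d$ therefore changes by $o_p(1)$.

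We now expand $\Xi$. Write $v_{ij}=\mu'(\theta_e)$ and $v'_{ij}=\mu''(\theta_e)$ for $e=\{i,j\}$. Note that $\lambda_e$ is $n^{-1/2}(\zeta_i+\zeta_j)$ plus, if $x_i\neq x_j$, a coordinate of $\zeta_0/n$. Put $\alpha_i=J_{ii}(\hth)/(n\bar v_i)-1$. Uniformly in $i$,
\[
\alpha_i=\frac1{n\bar v_i}\sum_{j\ne i}\Big\{v_{ij}-\bar v_i+v_{ij}'\lambda_e+\frac12\mu'''(\theta_e)\lambda_e^2\Big\}-\frac1n+O_p(L^3n^{-3/2}),
\]
and $\sum_i\log(1+\alpha_i)=\sum_i\alpha_i-\frac12\sum_i\alpha_i^2+o_p(1)$.

Leave $\sum_i\alpha_i^2$ aside for the moment. By \eqref{bregman}, the leading terms of $\Xi$ combine to
\[
-\frac1{2n}\sum_{i\ne j}\big\{(v_{ij}-\bar v_i)(\zeta_i^2-\bar v_i^{-1})+v_{ij}\zeta_i\zeta_j\big\},
\]
which has type 2. The double sums with factor $n^{-3/2}$ have kernels that are odd in $(\zeta_i,\zeta_j)$, so they have type 1. The remaining sums have type 0 or are $o_p(1)$. Finally,
\[
\sum_i\alpha_i^2=\frac1{n^2}\sum_i\frac1{\bar v_i^2}\Big[\sum_{j\ne i}\{v_{ij}-\bar v_i+n^{-1/2}v_{ij}'(\zeta_i+\zeta_j)\}\Big]^2+o_p(1).
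\]
When the square is expanded, distinct indices give statistics of types 2, 1 and 0. Equal indices give a statistic of type 0 and terms that are $o_p(1)$. So $\Xi$ is, up to $o_p(1)$, a polynomial in $\zeta_0$ and finitely many statistics of these types. This proves (iii). \qed

\subsection{Proof of Proposition \ref{prop:private}}

\emph{Privacy.} Fix $\omega$, and put $\epsilon=n^{-1/8+\sigma}$ and $\delta=\exp(-n^\eta)$. The noisy distance is $\epsilon/2$-private. Consider two neighbors. If one is unstable, then each passes the test with probability at most $\exp\{-\epsilon(n^{1/5}/2-1)/2\}\le\delta$. Otherwise their values of $S^*$ differ by at most $3n^{2\eta}$. Gaussian noise is $(\epsilon',\delta)$-private for $\epsilon'<1$ when its standard deviation exceeds $\{2\log(1.25/\delta)\}^{1/2}/\epsilon'$ times the sensitivity [\cite{DR}, Theorem A.1]. For large $n$, our $\tau$ meets this condition with $\epsilon'=\epsilon/2$. Averaging over $\omega$ gives the privacy claim.

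\emph{The effect of changing one node.} Assume $\|s\omega\|_\infty\le L$. Call $G$ \emph{regular} if $x$ is balanced and every interval of length $h$ contains $O(nh)$ of the $\hb_i$. Let $G$ be regular, and let $G'$ differ from it at node $j$. We claim that
\begin{align}
|\hth'_l-\hth_l|&\le C/n &&(l\ne j),\label{s1}\\
\|g_i'-g_i\|&\le Cn^{-1/4+2\eta}&&(i\ne j),\label{s2}\\
\|S(W')-S(W)-(g'_j-g_j)\|&\le C.\label{s3}
\end{align}
In this subsection primes refer to $G'$.

Let $\Phi$ be the gradient of \eqref{fit} for the network with node $j$ removed. The first-order conditions in the coordinates $l\ne j$ read $\Phi(\hth_{-j})=(\rho_j)_{-j}$ and $\Phi(\hth'_{-j})=(\rho'_j)_{-j}$. Since $|\rho_j|_*,|\rho_j'|_*\le1/n$, Lemma \ref{lem:matrix} gives \eqref{s1}. This step uses only that $x$ is balanced.

Call a vector \emph{small} if it is $O(1/n)$ at $j$ and $O(n^{-2})$ elsewhere. By Lemma \ref{lem:matrix}, if $\Omega^{-1}y$ is small, then so are $H^{-1}y$ and $H'^{-1}y$. Put $\iota_i=H^{-1}\rho_i$, so that $\|\iota_i\|_\infty\le C/n$. Let $u$ be $\hth'-\hth$ with its $j$th coordinate set to zero. By \eqref{s1} and Taylor's formula, the following vectors are small:
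\[
\Omega^{-1}(Hu-\rho'_j+\rho_j),\qquad \Omega^{-1}(\rho'_i-\rho_i)\ \ (i\ne j),\qquad \Omega^{-1}(H'-H)y\ \ (\|y\|_\infty\le C/n).
\]
Indeed, a pair not containing $j$ changes its fitted probability and variance by $O(1/n)$, and a pair containing $j$ changes them by $O(1)$. It follows that $\iota_i'-\iota_i$ for $i\ne j$, $(H'^{-1}-H^{-1})\rho_j$, $(H'^{-1}-H^{-1})\rho_j'$ and $u-(\iota_j'-\iota_j)$ are small.

There are $O(1/h)$ splines. Each is supported on $O(nh)$ fitted values and has first and second derivatives $O(h^{-1})$ and $O(h^{-2})$. Hence $\nabla S$ maps a small vector to a vector of norm $O(n^{-1/2+\eta})$. Also, for $\|y\|_\infty\le C/n$,
\[
\|(\nabla S'-\nabla S)y\|\le Ch^{-1/2}\cdot nh\cdot h^{-2}n^{-2}+C/(nh)\le Cn^{-1/4+2\eta}.
\]
This proves \eqref{s2}. The Taylor remainder of $S$ in the direction $u$ satisfies the same bound. The spline terms of node $j$ itself change by at most $2$ in norm. This proves \eqref{s3}.

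\emph{Influences under the model.} The density $q$ is bounded, so $G$ is regular w.h.p.\ by Proposition \ref{prop:compare}(i). Fix $j$, and let $G'$ be $G$ with all edges at $j$ deleted. The bounds above give $g_j=\nabla S'H'^{-1}\rho_j+O(1)$. Each coordinate of $\nabla S'H'^{-1}\rho_j$ has the form $\sum_{e\ni j}c_e\{a_e-\mu(\hth_e)\}$. Given $(x,\beta)$, the $c_e$ are independent of the edges at $j$.

When $G'$ is regular, Lemma \ref{lem:matrix} gives $\sum c_e^2\le C/(nh)$ and $\sum|c_e|\le C$ for a spline coordinate. It gives $|c_e|\le Cn^{-1/2}$ for the other coordinates. Replace $\mu(\hth_e)$ by $\mu(\theta_e)$, with error $O(Ln^{-1/2})$ by Lemma \ref{lem:expand}, and apply Hoeffding's inequality. A union bound shows that w.h.p.
\[
\max_j\|g_j\|\le CL\{h^{-1/2}(nh)^{-1/2}+1\}\le n^{2\eta}/2 .
\]
On this event no influence is clipped, so $S^*(G)=S(W)$.

Now change at most $n^{1/5}+1$ nodes, one at a time. By \eqref{s1}, the fitted values of unchanged nodes move by $o(h)$ in total. So all the networks obtained are regular with a common constant. By \eqref{s2}, the influences of unchanged nodes remain unclipped. The map $g\mapsto g-\clip(g)$ is 1-Lipschitz. By \eqref{s2} and \eqref{s3}, each step therefore changes $S^*$ by at most
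\[
C+2n^{2\eta}+Cn^{1/5}n^{-1/4+2\eta}\le3n^{2\eta}.
\]
No network within distance $n^{1/5}$ of $G$ is unstable, and the test is passed w.h.p. \qed

\subsection{Proof of Proposition \ref{prop:iid}}

We work under $\bar Q$. Suppose that the pilot vector consists of the spline sums of an independent sample from $q$, with or without $N(0,\tau^2I)$ noise. By Bernstein's inequality, w.h.p.\ $q$ satisfies the condition in step 1 with $L/2$ in place of $L$. Then $\hq$ exists, and
\begin{equation}\label{pilot}
|\hq(\phi_b)-q(\phi_b)|\le CL^2n^{-1}\{(nq(\phi_b))^{1/2}+\tau\}\quad\text{for all }b.
\end{equation}

Outside the bulk there are too few points for their counts to be released accurately. The next lemma shows, by analytic continuation, that these counts are not needed. For $b=(a,l)$ let $C_b=\{a\}\times[lh,(l+1)h)$.

\begin{lemma}\label{lem:tail}
Assume \eqref{pilot}.

(i) For $b\in\cB$ we have $q\ge n^{-1/4-\sigma-o(1)}$ on $C_b$, and $q\ge c$ on all but $n^{2\eta}$ of these cells. The set $\cB$ contains every spline whose support meets some $\{a\}\times I_a$. The set where $\sum_{b\in\cB^+}\phi_b\ne1$ has negligible $q$-probability.

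(ii) There is a density $\widetilde q\propto\hq\exp(\sum_{b\in\cB}c_b\phi_b)$ such that $n\int(\widetilde q^{1/2}-q^{1/2})^2\to0$.
\end{lemma}

\begin{proof}
Fix a category $a$ and omit it from the notation. The function $\bar v$ is Lipschitz and lies in $[c,C]$. So $q\le C$ everywhere and $q\ge c$ on $I_a$. Differentiating \eqref{q} gives, up to a negligible additive term,
\begin{equation}\label{deriv}
|q^{(j)}|\le C(sn^{1/2})^jq,\qquad j\le R+1 .
\end{equation}
Hence, on an interval of length $O(h)$, the function $q+n^{-10}$ varies by a factor $1+o(1)$, and $q$ is within $n^{-10}$ of a polynomial of degree $R$. The same holds for $\hq$. Such a polynomial is determined by its integrals against $R+1$ consecutive splines, because convolution with $\phi$ is invertible on polynomials. So \eqref{pilot} implies
\begin{equation}\label{pointwise}
|\hq-q|\le n^{2\eta}(n^{-1/4}q^{1/2}+n^{-3/8}).
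\end{equation}
In particular, $\hq/q\to1$ uniformly where either function exceeds $n^{-1/3}$.

Let $u_0$ be the right endpoint of $I_a$; the left endpoint is treated in the same way. Put $u(z)=u_0+z\{s/(n\bar v(u_0))\}^{1/2}$. The function $q$ is entire. Substituting $\beta=u(-t)$, $t\ge0$, in \eqref{q} shows that, uniformly on bounded sets,
\begin{equation}\label{envelope}
q(u(z))=n^{-z^2/2+o(1)}\ \ (z\ge0),\qquad |q(u(z))|\le n^{-\operatorname{Re}(z^2)/2+o(1)}\ \ (\operatorname{Re}z\ge0).
\end{equation}
The analogous statements hold for $\hq$, with its own endpoint and variance. Compare the last points at which $q$ and $\hq$ cross the levels $n^{-1/8}$ and $n^{-1/4}$. This shows that the endpoints differ by $o((s/n)^{1/2})$ and that the ratio of the variances there tends to one. So \eqref{envelope} holds for $\hq$ with the same $u(z)$. The bulk ends at $z^2=1/2+2\sigma+o(1)$, and (i) follows.

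Consider the subharmonic function
\[
U(z)=\frac{\log|(\hq-q)(u(z))|}{\log n}+\frac{\operatorname{Re}(z^2)}2-2\eta .
\]
By \eqref{envelope}, $U\le o(1)$ on bounded subsets of $\{\operatorname{Re}z\ge0\}$. By \eqref{pointwise}, $U(z)\le-(1-z^2)/4+o(1)$ for $0\le z\le p$, where $p=2^{-1/2}$.

Substitute $z=(p^2+t^2)^{1/2}$ with $\operatorname{Re}t>0$. At a boundary point $t=\mathrm iy$, our bound on $U$ is $-(p^2+y^2)/4$ if $|y|\le p$ and zero otherwise. The Poisson integral of these values tends to zero at infinity. Apply the maximum principle on a half-disc, and let $n$ and then the radius tend to infinity. For real $t>0$ we get, locally uniformly,
\begin{align*}
U(z)&\le-\frac1{4\pi}\int_{-p}^p\frac{t(p^2+y^2)}{t^2+y^2}\,dy+o(1)\\
&=-\frac{1-z^2}4-\frac{pt-(p^2-t^2)\arctan(t/p)}{2\pi}+o(1)\\
&\le-\frac{1-z^2}4-\frac{\min(t,t^3)}{10}+o(1).
\end{align*}
If $1/2+\sigma\le z^2\le9$, then $t\ge\sigma^{1/2}$. At $u(z)$ we then have
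\begin{equation}\label{tail}
(\hq-q)^2/q\le n^{-1/2+4\eta-\sigma^{3/2}/5+o(1)}\le n^{-1/2-\eta}.
\end{equation}
This range of $u$ has length $O((s/n)^{1/2})$, so the integral of $(\hq-q)^2/q$ over it is $o(1/n)$. Beyond $z=3$, both densities have mass $o(1/n)$.

Take $c_b=c_b(\log(q/\hq))$ as in (F3), and let $q^\dagger=\hq\exp(\sum_{b\in\cB}c_b\phi_b)$. In the bulk, \eqref{deriv} gives $|\log(q^\dagger/q)|\le C(hsn^{1/2})^{R+1}\le n^{-10}$. Within distance $(R+1)h$ outside the bulk, $|\log(q^\dagger/q)|$ is at most $C$ times the supremum of $|\hq/q-1|$ over a neighborhood of length $O(h)$. Further out, $q^\dagger=\hq$. By \eqref{tail}, $n\int(q^{\dagger1/2}-q^{1/2})^2\to0$. Normalizing $q^\dagger$ at most doubles its Hellinger distance from $q$.
\end{proof}

The next lemma shows that the privacy noise does not change the distribution of the spline sums in the bulk. This is where the exponent $1/8$ enters.

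\begin{lemma}\label{lem:flat}
Fix a pilot satisfying \eqref{pilot}. Let $S_\cB$ be the spline sums, for $b\in\cB$, of $m=|\mathcal N_\nu|$ independent points from $q$. Let $Y$ be an independent $N(0,\tau^2I)$ vector on $\cB^+$, centered by its average and then restricted to $\cB$. Then $\TV(S_\cB+Y,S_\cB)\to0$.
\end{lemma}

\begin{proof}
We show that $S_\cB$ has an approximate Gaussian convolution factor. First replace the sample by a Poisson process with intensity $mq$. Put $k_0=\lceil s^6\rceil$ and $N_b=mh\inf_{C_b}q$. For each $b\in\cB$, the process contains $\lfloor N_b/k_0\rfloor$ independent batches, each made of a Poisson$(k_0)$ number of uniform points of $C_b$. The remaining points are independent of the batches.

A batch contributes a vector $X\in\R^{R+1}$ to the splines that are active on $C_b$. Its coordinates sum to the size of the batch. The contribution of one point is bounded and has nonsingular covariance in its $R$-dimensional affine span. By van der Corput's lemma, its characteristic function is $O(\|y\|^{-1/R})$ there, and so has an integrable power. The densities of its normalized sums therefore converge uniformly to the normal density [\cite{BR}, Theorem 19.1]. Conditioning on the batch size, we see that $X$ has density at least $ck_0^{-(R+1)/2}$ within distance $k_0^{1/2}$ of $\E X$, on the hyperplanes with integer coordinate sum.

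Let $\mathbf e_b$ denote a coordinate vector, and put $X^\circ=\E X+\xi\mathbf e_b+\xi'$. Here $\xi\sim N_\Z(s^2)$, and $\xi'$ is an independent isotropic Gaussian vector of variance $s^2$ on the sum-zero subspace. The density of $X^\circ$ is bounded, and $\|X^\circ-\E X\|>k_0^{1/2}$ has negligible probability. Up to a negligible error, each batch is thus a mixture that gives weight at least $ck_0^{-(R+1)/2}$ to the distribution of $X^\circ$. Except with negligible probability, every $C_b$ has at least $\lceil N_bn^{-\eta}\rceil$ batches of this kind.

Put $V_b=s^2\lceil N_bn^{-\eta}\rceil$, add up this many batches in each cell, and use (F1). Up to a negligible error, the spline sums and the total number of points have the joint distribution of
\begin{equation}\label{factor}
(S_0,n_0)+\Big(\xi+D\xi',\ \sum_{b\in\cB}\xi_b\Big).
\end{equation}
In this formula $\xi_b\sim N_\Z(V_b)$ and $\xi_b'\sim N(0,V_b/2)$ are independent of each other and of the random pair $(S_0,n_0)$. The matrix $D$ has columns $\mathbf e_{(a,l)}-\mathbf e_{(a,l-1)}$, with the second term omitted when $(a,l-1)\notin\cB$. It maps $\Z^\cB$ onto itself.

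Now condition on the total being $m$. This event has probability at least $cn^{-1/2}$, so negligible errors remain negligible. Given $(S_0,n_0)$, the conditioning fixes $\sum_b\xi_b$. Write $\xi=Dz$ with $z\in\Z^\cB$. Then $\sum_b\xi_b$ is the sum of $K$ coordinates of $z$, and we eliminate one of them. The density of $z+\xi'$ is a Gaussian sum over the free coordinates of $z$, with Hessian at most $Cs^{-2}I$. So is its normalizing constant. By (F1), both sums may be replaced by integrals.

Thus $S_\cB$ is within $o(1)$ of a mixture of translates of $N(0,\Sigma)$. Here $\Sigma$ is the covariance of $\xi+D\xi'$ when $\xi\sim N(0,V)$ is conditioned to have sum zero, and $V=\diag(V_b)$. The form $y^\top\Sigma^{-1}y$ is the minimum of $\xi^\top V^{-1}\xi+2\xi'^\top V^{-1}\xi'$ subject to $\xi+D\xi'=y$ and $\mathbf1^\top\xi=0$. Take $\xi'=(\mathbf 1^\top y)\mathbf e_{b_0}$, where $b_0$ is the first index of $\cB$ in some category. This gives
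\[
\Sigma^{-1}\preceq2V^{-1}+4\,\mathbf1\mathbf1^\top/V_{b_0}.
\]
The covariance of $Y$ is at most $\tau^2I$, and $\operatorname{Var}(\mathbf1^\top Y)\le\tau^2|\cB^+\setminus\cB|$. By Lemma \ref{lem:tail}(i), $V_b\ge n^{1/4-\sigma-3\eta}$ for all $b$, and $V_b\ge cn^{1/2-2\eta}$ for all but $n^{2\eta}$ of the $O(n^{1/2+\eta})$ indices. By (F2), the distance in the lemma is at most
\[
o(1)+2\tau^2\|V^{-1}\|_{\HS}+C\tau^2n^{2\eta}/V_{b_0}\le o(1)+C\tau^2n^{-1/4+\sigma+5\eta}=o(1)+Cn^{-\sigma+11\eta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
Fix a pilot that satisfies \eqref{pilot} and is independent of half $\nu$. By Lemma \ref{lem:tail}(i), the adjusted values in step 3 equal $S_\cB+Y$ w.h.p. By Lemma \ref{lem:flat}, replacing them by $S_\cB$ changes the output distribution by $o(1)$. The conditional distribution in step 4 is the same under $\hq$ and $\widetilde q$. So the output is within $o(1)+2\TV(q^{\otimes m},\widetilde q^{\otimes m})$ of $q^{\otimes m}$, and this is $o(1)$ by Lemma \ref{lem:tail}(ii).

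Apply this with $\nu=1$. Up to $o(1)$ in total variation, the first synthetic half is a sample from $q$ that is independent of the second real half and its noise. We can then apply the same argument with $\nu=2$. Also $\zeta_0'=\zeta_0+N(0,\tau^2n^{-1}I)$. Hence $W'$ and $W$ have the same distribution up to $o(1)$, and $\zeta_0'-\zeta_0=o_p(1)$.

We next construct $\beta'$. Let $\Pi_{a,u}$ be the distribution of $\beta_1$ given $(x_1,\hb_1)=(a,u)$ under $\bar Q$. If $u,u'\in I_a$ and $|u-u'|\le Ch$, then \eqref{q} and $q\ge c$ give $\TV(\Pi_{a,u},\Pi_{a,u'})\le Chn^{1/2}\to0$. In both samples, the counts in the cells contained in the $I_a$ are w.h.p.\ $1+o(1)$ times their means. So we can pair the real and synthetic points in such a way that all but $o_p(n)$ pairs share one of these cells. Given $(W,W')$, draw the two degree parameters of each pair from a maximal coupling of their distributions $\Pi$, independently over pairs. Then $Z\sim\bar Q$, $Z'$ is within $o(1)$ of $\bar Q$, and $W'$ given $Z$ has distribution $\mathcal K(W,\cdot)$.

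It remains to check \eqref{stable}. Let $\bar g(a,u)=\E\{g(Z_1)\mid x_1=a,\hb_1=u\}$. Given $(W,W')$, the differences of $g-\bar g$ within pairs are independent and centered, and their average variance is $o_p(1)$. So $g-\bar g$ contributes $o_p(1)$ to \eqref{stable}.

Within $I_a$, the function $\bar g$ oscillates by $o(1)$ on intervals of length $O(h)$. It is therefore within $o(1)$ in $L^2(q)$ of a spline $\sum_bc_b\phi_b$ with bounded nonrandom coefficients, using only splines whose support meets some $\{a\}\times I_a$. The approximation error contributes $o_p(1)$, because each sample is, up to $o(1)$, an independent sample from $q$. W.h.p.\ all these splines belong to $\cB$. By step 4, their sums differ between the two samples only by the centered Gaussian noise. The spline part thus contributes $O_p(\tau h^{-1/2}n^{-1/2})=o_p(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

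Privacy follows from Proposition \ref{prop:private} by post-processing. For utility, take the coupling of Proposition \ref{prop:iid}. For fixed $t>0$, Proposition \ref{prop:compare}(iii) gives, uniformly over events $E$,
\begin{align*}
\int\mathcal K(W,E)\,d\bar P&\ge\E[\min\{\ell_n(Z),t\}1_E(W')]\\
&=\E[\min\{\ell_n(Z'),t\}1_E(W')]+o(1)\\
&=\int\min(\ell_n,t)1_E(W)\,d\bar Q+o(1).
\end{align*}
By contiguity, $\ell_n$ is uniformly integrable under $\bar Q$ and its mean tends to one. Letting $t\to\infty$, we see that the left side is at least $\bar P(W\in E)-o(1)$, uniformly in $E$. So $\mathcal K$ changes the true distribution of $W$ by $o(1)$ in total variation. By Proposition \ref{prop:private}, $M_n(G)$ is w.h.p.\ the result of applying $\mathcal K$ and then $\mathcal R$ to $W$. Proposition \ref{prop:compare}(ii) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

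We may assume $\sigma\le1/100$. Let $M$ be any $(\epsilon_n,\delta_n)$-node differentially private mechanism. Put
\[
k=\lfloor n^{1/2-\sigma/4}\rfloor,\qquad m=\lfloor n^{1/8+\sigma/2}\rfloor,\qquad \alpha=(k/n)^{1/2}.
\]
Note that $\alpha m\to0$ and $m(\epsilon_n+\delta_n)\to0$.

\emph{A prior.} Let $\Upsilon$ be a smooth function supported in $[0.1,0.9]$, with $|\Upsilon|\le1$ and integral zero, that equals $-1$ on one interval and $1$ on another. For a uniformly random $\vartheta\in\{-1,1\}^k$ take $\gamma=0$ and
\[
f_\vartheta(a,\beta)=\frac1K\Big\{1+\alpha\sum_{b=0}^{k-1}\vartheta_b\Upsilon(k\beta-b)\Big\},\qquad 0\le\beta\le1 .
\]
These parameters belong to $\mathcal P$. The function $\bar v$ differs from its value at $\vartheta=0$ by $O(\alpha/k)=o(n^{-1/2})$. Using the latter in the definition of $\bar Q$ changes $\bar Q$ by $o(1)$ in total variation, and we do so. Proposition \ref{prop:compare}(i) holds along every sequence of parameters, so it also holds jointly with $\vartheta$.

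Under $\bar Q$, the density of $\hb_i$ is $1+\sum_b\vartheta_bG_b$ times its density at $\vartheta=0$, where
\[
G_b(u)=\alpha\,\E_{\vartheta=0}\{\Upsilon(k\beta_1-b)\mid\hb_1=u\}.
\]
We always have $\sum_b|G_b|\le\alpha$. Suppose that $u$ is within $O(Ln^{-1/2})$ of $[0,1]$. Then the conditional distribution of $\beta_1$ lies within $O(Ln^{-1/2})$ of $u$, up to a negligible error. For such $u$ we have $G_b(u)=\alpha\{\Upsilon(ku-b)+o(1)\}$ and $|G_b'(u)|\le C\alpha Ln^{1/2}$. Both $G_b$ and $G_b'$ are negligible outside $[b/k,(b+1)/k]$. Define
\[
X_b=\sum_i\operatorname{artanh}G_b(\hb_i),\qquad Y_b=\tanh X_b .
\]
Under $\bar Q$, w.h.p.\ the posterior of $\vartheta$ given $W$ is within $o(1)$ of a product distribution with means $Y_b$. Changing one point changes $\|Y-\vartheta\|^2$ by $O(\alpha)$. The Efron--Stein inequality gives
\begin{equation}\label{loss}
\|Y-\vartheta\|^2=r_n(\vartheta)+O_p(k^{1/2})
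\end{equation}
for a nonrandom function $r_n$. The mean and the variance of each summand of $X_b$ are $O(\alpha^2/k)=O(1/n)$, so $\sum_bX_b^2=O_p(k)$. Both statements hold under $\bar P$ by contiguity.

Let $G^*=\mathcal R(W)$. Compute $X'$ and $Y'$ in the same way from the network $M(G^*)$, with a fresh $\omega$. Given $W$, the vector $Y'$ is independent of $\vartheta$. The form of the posterior gives $(Y'-Y)^\top(Y-\vartheta)=O_p(\|Y'-Y\|)$ under $\bar Q$, and hence under $\bar P$. Therefore
\begin{equation}\label{pyth}
\|Y'-\vartheta\|^2=r_n(\vartheta)+\|Y'-Y\|^2+O_p(\|Y'-Y\|+k^{1/2}).
\end{equation}

\emph{Privacy makes $\|Y'-Y\|$ large.} Let $X^0(G)$ be the statistic $X$ computed from $G$ with $\omega=0$. W.h.p.\ every interval of length $1/k$ contains $O(n/k)$ fitted values. On this event, moving the fitted values by $O(L/n)$ changes each $X_b$ by
\begin{equation}\label{move}
O(\alpha L^2n^{1/2}/k)=o(\alpha m).
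\end{equation}
In the rounding step of $\mathcal R$, each coordinate moves by at most $L$ w.h.p., because (F1) gives a Gaussian bound on its moment generating function. By Lemma \ref{lem:matrix} and \eqref{move},
\begin{equation}\label{star}
\max_b|X_b^0(G^*)-X_b|=o_p(\alpha m).
\end{equation}

Fix $\vartheta$, an index $b$ and an integer $j_0$. Let $A^-$ and $A^+$ be the intervals on which $\Upsilon(k\beta-b)$ was set to $-1$ and $1$. Starting from a network $G^{(0)}$ drawn from the model, construct $G^{(1)},\dots,G^{(j_0)}$ as follows. At each step choose $m$ nodes uniformly among those with $\beta_i\in A^-$, and redraw their parameters uniformly in $A^+$. Generate the edges of all these networks from common uniform variables.

Given the number of parameters in $A^-\cup A^+$, the number in $A^+$ is binomial with variance of order $n/k=\alpha^{-2}$. Shifting it by $jm$ changes its distribution by $O(j\alpha m)=o(1)$. The conditional distribution of the parameters given the two counts is unchanged. So every $G^{(j)}$ has the model distribution up to $o(1)$.

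For a node that is not moved, the conditional mean degree and $J_{ii}$ change by $O(j_0m/k)=o(1)$. W.h.p.\ all degrees of such nodes change by at most $L$. By \eqref{expand}, their fitted values move by $O(L/n)$. Each moved node adds $\{2+o(1)\}\alpha$ to $X_b^0$. By \eqref{move},
\begin{equation}\label{ladder}
X_b^0(G^{(j)})-X_b^0(G^{(0)})=\{2j+o_p(1)\}\alpha m .
\end{equation}

The networks differ in at most $j_0m$ nodes. Given the networks, the distributions of $M(G^{(j)})$ and $M(G^{(0)})$ are thus within $j_0m(e^{\epsilon_n}-1+\delta_n)=o(1)$ in total variation. Let $X''$ be computed from $M(G^{(0)})$. It follows that the events
\[
\{|X_b''-X_b^0(G^{(j)})|\le\alpha m/2\},\qquad j=0,\dots,j_0,
\]
have the same probability up to $o(1)$. By \eqref{ladder}, w.h.p.\ at most one of them occurs. Since $j_0$ is arbitrary, the event with $j=0$ has probability $o(1)$, uniformly in $b$ and $\vartheta$.

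By Proposition \ref{prop:compare}(ii), this conclusion also holds with $G^*$ in place of $G^{(0)}$. With \eqref{star}, it shows that $|X_b'-X_b|\ge\alpha m/3$ for all but $o_p(k)$ indices. At least half of the $|X_b|$ are bounded by $(2\sum_bX_b^2/k)^{1/2}=O_p(1)$, and the derivative of $\tanh$ is bounded below on bounded sets. Since $k\alpha^2m^2$ is of order $n^{1/4+\sigma/2}$, we obtain $\|Y'-Y\|^2\ge n^{1/4+\sigma/4}$ w.h.p.

\emph{The test.} For a given $\vartheta$, compute $Y$ from a network and reject if $\|Y-\vartheta\|^2>r_n(\vartheta)+n^{1/4}$. By \eqref{loss}, the rejection probability on a real network tends to zero, on average over $\vartheta$. By \eqref{pyth}, the average rejection probability on $M(G^*)$ tends to one. By Proposition \ref{prop:compare}(ii), the same is true on $M(G)$. Hence the average of $\TV(P_{f_\vartheta,0}M,P_{f_\vartheta,0})$ tends to one. The sequence of mechanisms was arbitrary, so $\mathcal L_n(\epsilon_n,\delta_n)\to1$. \qed

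\end{document}
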